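\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Standardizing Features:\\
A Cube-Root Law for Equivariant Prediction Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luedtke, Chung and Sofrygin meta-learn prediction procedures that ignore the
order and the units of the features. This is justified when the units carry no
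information. We ask how much is lost when they do. Our benchmark is the class of
all rotation-invariant procedures applied to the raw features. In the Gaussian
linear model with bounded signal-to-noise ratio, $n$ observations and $p=O(n)$
features, we construct one procedure that ignores order and units and has the
following property: on every distribution where some rotation-invariant procedure
has risk at most $\varepsilon\ge1/n$, its risk is at most $\varepsilon^{1/3}$, up
to logarithmic factors. The exponent $1/3$ is optimal, even when the scales of the
features differ only by a factor of two. Against ridge regression, gradient flow
and principal component regression, the same law holds for every $p$. Against
general rotation-invariant procedures, no nontrivial guarantee is possible once
$p\gtrsim n/\varepsilon^2$. The main tool is a version of Maurey's empirical
method in which the trace is replaced by the Hilbert--Schmidt norm.
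\end{abstract}

\section{Introduction}
\subsection{Problem Formulation}
Suppose that $n\ge8$ independent pairs $(X_i,Y_i)\in\R^p\times\R$ are drawn from
a distribution $P$ and stored in a data set $\bm D=(\bm X,\bm Y)$. The model
$\cP$ consists of the distributions of the form
\[
X\sim N(m,\Sigma),\qquad Y=\alpha+\beta^\top(X-m)+\sigma\zeta,\qquad
\beta^\top\Sigma\beta\le\sigma^2,
\]
where $\Sigma$ is positive definite, $\sigma>0$, and $\zeta\sim N(0,1)$ is
independent of $X$. All parameters are unknown. A procedure $T$ is a measurable
rule that turns a data set and a new feature vector into a prediction. With
$\mu_P(x):=\E_P[Y\mid X=x]$ and $X_0$ an independent copy of $X$, its risk is
\[
R(T,P):=\sigma^{-2}\E_P\big[\{T(\bm D)(X_0)-\mu_P(X_0)\}^2\big].
\]
Its Bayes risk under a prior $\Pi$ is $r(T,\Pi):=\int R(T,P)\,d\Pi(P)$.

\citet{LCS} search for $\Gamma$-minimax procedures within an equivariant class
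$\T_e$. A procedure is in $\T_e$ if its predictions are unchanged when the
observations are permuted, or when the features are permuted, shifted or
individually rescaled, and if they follow shifts and rescalings of the outcome.
We include all measurable procedures with these properties. Their Hunt--Stein
theorem justifies the restriction to $\T_e$ when the collection $\Gamma$ of priors
has the same symmetries. In particular, their Condition P2 requires $\Gamma$ to be
preserved when each feature is rescaled separately.

That condition is doubtful when the features share a physical unit, as pixels or
asset returns do. The relative scales may then be informative, and many common
procedures use them. We consider two classes of such procedures.
\begin{itemize}
\item $\T_o$ contains all procedures whose predictions are unchanged when one map
$x\mapsto Ox+a$, with $O$ orthogonal, is applied to $x_0,x_1,\dots,x_n$. We call
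them rotation invariant. Examples are nearest neighbors, methods based on radial
kernels, and fully connected networks trained by gradient descent on centered
features and averaged over an isotropic initialization.
\item $\T_s\subset\T_o$ contains the spectral shrinkage procedures
\begin{equation}\label{eq:shrink}
T(\bm x,\bm y)(x_0)=\bar y+\hat\beta^\top(x_0-\bar x),\qquad
\hat\beta=\varphi(S)S^+\bm x_c^\top\bm y .
\end{equation}
Here $\bm x_c$ is the centered feature matrix, $S=\bm x_c^\top\bm x_c$, and the
filter $\varphi$ takes values in $[0,1]$ and may depend on the eigenvalues of $S$.
Examples are ridge regression, minimum-norm least squares, gradient flow and
principal component regression (PCR).
\end{itemize}
It is well known that all of $\T_o$ can fail on problems that are easy for $\T_e$
\citep{Ng}. We ask the reverse question. \emph{If some rotation-invariant
procedure predicts well from the raw features, how well can one predict after the
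units have been discarded?} The competitor may be tailored to $P$, and the units
may be the ones that suit it best.

\subsection{Overview of Our Strategy and Our Contributions}
We compare both classes with a quantity $\cE(P)$ that measures how the signal is
spread over the spectrum of $\Sigma$. A rotation-invariant procedure can succeed
only if $\cE(P)$ is small. In that case the regression function lies, apart from a
sparse part, near an ellipsoid that has small Hilbert--Schmidt norm. The ellipsoid
depends on the discarded units. The key observation is that the union of these
ellipsoids over \emph{all} units has nearly the same metric entropy as a single
one of them can have.

Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we state the cube-root law and its consequence
for $\Gamma$-minimax prediction without Condition P2.
\item In Section~\ref{sec:proc}, we give the entropy bound and use it to build the
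procedure.
\item In Section~\ref{sec:ex}, we show that the cube root is necessary, and that
the dimension must enter the comparison with $\T_o$.
\end{itemize}
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:disc} lists
what remains open.

\subsection{Related Works}
Lower bounds for rotation-invariant procedures on sparse targets have been given
by \citet{Ng}, \citet{Warmuth} and \citet{Ghosh}, among others, mostly for
isotropic features. \citet{Warmuth} also note that doubling the scale of the
relevant feature lets a principal component reveal it. Our first example uses the
same device to encode many bits at once. \citet{Ayme} bound the risk at a fixed
target for anisotropic features, within the rules that are linear in the outcomes.
None of these works limits the advantage that rotation-invariant procedures can
have.

Risk comparisons that hold on every instance are known for particular pairs of
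methods, such as PCR and ridge regression in the same units \citep{Dhillon}. The
choice of units has also been studied one method at a time. \citet{Kelner} show
that a suitable rescaling can greatly improve on the standardized lasso, and
\citet{Larsson} studies normalization under finite training budgets. \citet{Ross}
give scale-invariant online algorithms that match regret \emph{bounds} tuned with
knowledge of the scales. We compare with the actual risk of an arbitrary
competitor, and we know of no earlier guarantee of this kind for $\T_e$.

Our proofs borrow several tools. The entropy bound combines Maurey's sampling
argument \citep{Pisier} with the median of means \citep{NY}, used for many inner
products at once as in \citet{HKP}. We also use ridge leverage sampling \citep{AM}
and progressive mixtures \citep{Catoni}. Information inequalities on the
orthogonal group were used for principal component analysis by \citet{Wahl}, and
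Lemma~\ref{lem:rot} is an inequality of this type. Lemma~\ref{lem:bias} adapts a
leave-one-out argument from the analysis of ridge regression \citep{TB}.

\subsection{Notation}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Throughout,
\[
L:=\log(np),\qquad\gamma:=1+p/n .
\]
The Hilbert--Schmidt norm is $\|\cdot\|_F$, $\|v\|_\Sigma^2:=v^\top\Sigma v$, and
$x\otimes x$ is the operator $v\mapsto\ip xv x$. The eigenvalues of $\Sigma$ are
$\lambda_1\ge\dots\ge\lambda_p$, with orthonormal eigenvectors $v_1,\dots,v_p$. We
let $\theta_j:=\lambda_j^{1/2}v_j^\top\beta/\sigma$, so that $\|\theta\|\le1$.

\section{Characterization of the Price of Standardizing}\label{sec:main}
\subsection{The Cube-Root Law}
Let $T^\star\in\T_e$ be the procedure defined in Section~\ref{sec:alg}. It depends
only on $n$ and $p$.

\begin{theorem}\label{thm:main}
For all $P\in\cP$,
\begin{align*}
R(T^\star,P)&\lesssim L^2\gamma^{1/3}\Big\{\inf_{T\in\T_o}R(T,P)+\frac1n\Big\}^{1/3},\\
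R(T^\star,P)&\lesssim L^2\Big\{\inf_{T\in\T_s}R(T,P)+\frac1n\Big\}^{1/3}.
\end{align*}
\end{theorem}

The left-hand sides do not depend on the units. Hence the right-hand sides may
also be minimized over all rescalings of the features.

The next result bounds the cost of restricting attention to $\T_e$ when the priors
are preserved under rotations instead of rescalings.

\begin{corollary}\label{cor:gamma}
Let $\Gamma$ be any collection of priors on $\{P\in\cP:m=0\}$ that is preserved
under orthogonal transformations of the features. Then, with the infimum taken
over all procedures,
\[
\sup_{\Pi\in\Gamma}r(T^\star,\Pi)\lesssim
L^2\gamma^{1/3}\Big\{\inf_T\sup_{\Pi\in\Gamma}r(T,\Pi)+\frac1n\Big\}^{1/3}.
\]
\end{corollary}

\subsection{A Spectral Measure of Difficulty}
Let $u_{jl}:=\min(1,\lambda_l/\lambda_j)$, and define
\[
c_j:=\frac1n\sum_{l=1}^pu_{jl}^2,\qquad a_j:=\frac1n\sum_{l=1}^pu_{jl},\qquad
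\kappa_j:=c_j+a_j^2,\qquad
\cE(P):=\frac1n+\sum_{j=1}^p\theta_j^2\min(1,\kappa_j).
\]
The term $c_j$ reflects the error in locating the $j$th eigenvector, and $a_j^2$
reflects the attenuation of the corresponding component out of sample.
Theorem~\ref{thm:main} is the combination of the following two results.

\begin{theorem}\label{thm:lower}
Let $P\in\cP$. If $T\in\T_o$, then $\cE(P)\lesssim\gamma\{R(T,P)+1/n\}$. When
$m=0$, invariance to the maps $x\mapsto Ox$ suffices for this. If $T\in\T_s$, then
$\cE(P)\lesssim R(T,P)+1/n$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $P\in\cP$, $R(T^\star,P)\lesssim L^2\cE(P)^{1/3}$.
\end{theorem}

\section{Proposed Procedure}\label{sec:proc}
\subsection{Covering All Choices of Units at Once}
Given vectors $z_1,\dots,z_p$ in a Euclidean space and $B\ge0$, let
\[
\cH(B):=\Big\{\sum_{j=1}^pb_jd_jz_j:\ b,d\in\R^p,\ \|b\|\le1,\
\Big\|\sum_{j=1}^pd_j^2\,z_j\otimes z_j\Big\|_F\le B\Big\}.
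\]
Each choice of units $d$ contributes an ellipsoid. The union is unchanged if the
$z_j$ are rescaled.

\begin{theorem}\label{thm:entropy}
If $0<\rho^2\le B$, then $\cH(B)$ can be partitioned into $M$ sets of diameter at
most $\rho$, where
\[
\log M\lesssim\frac{B^2}{\rho^4}\log^2\frac{2pB}{\rho^2}.
\]
\end{theorem}

The factor $B^2/\rho^4$ is already needed for one ellipsoid. Indeed, if the $z_j$
are orthonormal and $p$ is large enough, then $\cH(B)$ contains a ball of radius
$2\rho$ and dimension $\lfloor B^2/(16\rho^4)\rfloor$. With the trace in place of
$\|\cdot\|_F$, the set would be the image of an $\ell_1$ ball and Maurey's lemma
would apply. Here the trace can be as large as $B\sqrt p$, and the elements of
$\cH(B)$ need not have good sparse approximations.

\subsection{Construction}\label{sec:alg}
Set aside the last $\lfloor n/2\rfloor$ observations as a pilot sample. Let
$\bar y_0$ and $s_0$ be the mean and standard deviation of its outcomes, and
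discard its features. Let $N:=\lceil n/2\rceil+1$. Form an $N\times p$ matrix with
rows $x_1,\dots,x_{N-1}$ and, last, the new feature vector $x_0$. Equip $\R^N$ with
the inner product $\ip uv:=N^{-1}\sum_iu_iv_i$, and let $z_1,\dots,z_p\in\R^N$ be
the centered and standardized columns, with $0/0=0$.

\paragraph{Dictionary.}
For $J\subseteq\{1,\dots,p\}$, let $Q_J$ be the projection onto the orthogonal
complement of $\{z_j:j\in J\}$. Let $\cH_J(B)$ be the set $\cH(B)$ built from
$Q_Jz_1,\dots,Q_Jz_p$. For each $J$, and for all integer powers of two $\rho^2,B$
with $1/n\le\rho^2\le B\le2n^2$, take a $\rho$-net of $\cH_J(B)$ and a $\rho$-net
of the ball of radius $n$ in the span of $\{z_j:j\in J\}$. Let
$\mathcal V_{J,B,\rho}$ contain all sums of one element from each net.

To make the nets definite, first sort the rows of $[z_1|\cdots|z_p]$
lexicographically, breaking ties by index. Then scan a fixed enumeration of the
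rational coefficient vectors, and keep each feasible point that is farther than
$\rho$ from all points kept so far. Finally, undo the sorting. Feasible rational
points are dense in both sets. The nets are therefore well defined and measurable,
and they are equivariant to permutations of the $N$ rows whenever the rows are
distinct.

Let $\pi$ be the distribution that returns the zero vector with probability $1/2$,
and otherwise draws $|J|$, then $J$, then $(B,\rho)$, and then
$v\in\mathcal V_{J,B,\rho}$, each uniformly.

\paragraph{Prediction.}
Let $\tilde y_i:=(y_i-\bar y_0)/s_0$, and let $[\,\cdot\,]$ denote truncation to
$[-b_n,b_n]$, where $b_n:=10\sqrt{\log n}$. Define probability weights and a
prediction by
\[
w_t(v)\propto\pi(v)\exp\Big\{-\sum_{i<t}\frac{([v_i]-[\tilde y_i])^2}{8b_n^2}\Big\},
\qquad
T^\circ(\bm x,\bm y)(x_0):=\bar y_0+\frac{s_0}N\sum_{t=1}^N\sum_vw_t(v)[v_N].
\]
The procedure $T^\circ$ has the required behavior under shifts and rescalings. Its
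average over all permutations of the observations and of the features is
$T^\star\in\T_e$.

\subsection{Pros and Cons of the Proposed Procedure}
Theorem~\ref{thm:upper} goes beyond what sparsity gives. Take $p=n$, features
$G+n^{1/4}\xi_j$ with $G,\xi_1,\dots,\xi_p$ independent standard normal,
$\sigma=1$, and $\mu_P$ equal to half the average of the features. Then
$\cE(P)\lesssim1/n$, so $T^\star$ has risk $\lesssim L^2n^{-1/3}$. Any $s\le n/2$
features leave a squared approximation error $\gtrsim\min(1,\sqrt n/s)$. An oracle
inequality for subset selection adds $s/n$ to this error, and so cannot give a rate
better than $n^{-1/4}$.

The drawback of $T^\star$ is its exponential computational cost. Its purpose is to
establish what the class $\T_e$ can achieve.

\section{Examples}\label{sec:ex}
\subsection{The Cube Root Is Necessary}
\begin{theorem}\label{thm:sharp}
For every even $s$ with $2\le s\le\min(n,p)$, there is a $P\in\cP$ at which PCR
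with one component has risk $\lesssim1/n+(s/n)^3$, while $R(T,P)\gtrsim s/n$ for
all $T\in\T_e$. When $p=s$, the standard deviations of the features differ by at
most a factor of two.
\end{theorem}

For instance, with $s\asymp n^{2/3}$, PCR on the raw features attains the rate
$1/n$, and no member of $\T_e$ improves on $n^{-1/3}$. Thus the exponent $1/3$ is
optimal in both parts of Theorem~\ref{thm:main}. It is also optimal in
Corollary~\ref{cor:gamma}: let $\Gamma$ consist of the point masses at the
rotations of this $P$.

\subsection{The Dimension Must Enter}
\begin{theorem}\label{thm:dim}
There is a universal $C$ such that, for all $\varepsilon\in[1/n,1]$ and
$p\ge Cn/\varepsilon^2$, some $P\in\cP$ satisfies
\[
\inf_{T\in\T_o}R(T,P)\lesssim\varepsilon\qquad\text{and}\qquad
\inf_{T\in\T_e}R(T,P)\ge1/128 .
\]
\end{theorem}

The successful procedure here is one long gradient step. It overshoots on the
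training data, which members of $\T_s$ cannot do.

\section{Proofs}\label{sec:proofs}
\subsection{Preliminary Lemmas}
In the first two lemmas we may take $m=0$ and $\Sigma$ diagonal, by invariance. We
may also take $\alpha=0$ and $\sigma=1$, after replacing $T$ by
$\{T(\bm x,\alpha+\sigma\bm y)-\alpha\}/\sigma$.

\begin{lemma}\label{lem:rot}
Let $k_j:=\sum_{l\ne j}u_{jl}^2$. If $T\in\T_o$, or if $m=0$ and $T$ is invariant
to the maps $x\mapsto Ox$, then
\[
R(T,P)\ge\frac19\sum_j\theta_j^2\frac{k_j}{n+k_j}.
\]
\end{lemma}

\begin{proof}
We construct a random variable $U$ that is orthogonal to every such $T$ but
correlated with the target. Let $\eta_j:=n\theta_j/(n+k_j)$ and
$V:=\sum_jk_j\eta_j\theta_j$. We must show that $R(T,P)\ge V/(9n)$, and may assume
that $V>0$ and that the risk is finite. Note that
\begin{equation}\label{eq:eta}
\sum_jk_j\eta_j^2\le V,\qquad\sum_jk_j^2\eta_j^2\le nV.
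\end{equation}

Regard $T$ as a function of $\bm Y$ and of $Z_i:=\Sigma^{-1/2}X_i$,
$i=0,\dots,n$, and let $q$ be their joint density. The target is $\theta^\top Z_0$.
Let $A$ range over the matrices
\[
u_{jl}e_je_l^\top-u_{lj}e_le_j^\top,\qquad j<l .
\]
They have disjoint supports and zero diagonals, $\|A\|_F^2\le2$, and
$\sum_AAA^\top=\diag(k)$. Since $u_{jl}\sqrt{\lambda_j/\lambda_l}$ is symmetric in
$j$ and $l$, the matrix $\Sigma^{1/2}A\Sigma^{-1/2}$ is skew-symmetric. Hence
applying $e^{tA}$ to all of the $Z_i$ preserves both $T$ and Lebesgue measure.

Let $\psi_A:=\eta^\top AZ_0$. By the above, $\int T\psi_Aq$ is unchanged when
$\psi_Aq$ is composed with this flow. We differentiate at $t=0$ under the integral.
This is allowed because $T\in L^2(q)$ and, for small $|t|$, the derivative divided
by the Gaussian density $q$ has an envelope in $L^2(q)$. Summing over $A$ gives
$\E[TU]=0$, where $U=U_0+U_1$,
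\[
U_0:=\operatorname{div}\Phi(Z_0)-Z_0^\top\Phi(Z_0),\qquad
U_1:=\sum_{i=1}^n\big(\zeta_i\theta^\top MZ_i-Z_i^\top MZ_i\big),
\]
$M:=\sum_A\psi_AA$, and $\Phi(Z_0):=MZ_0$.

Since $\tr M=0$, the terms of $U_1$ are independent and centered given $Z_0$. Also
$\E\Phi=\diag(k)\eta$. Gaussian integration by parts then gives
\begin{equation}\label{eq:cov}
\E[(T-\theta^\top Z_0)U]=-\E[\theta^\top Z_0\,U_0]=\theta^\top\E\Phi=V.
\end{equation}

It remains to bound $\E U^2=\E U_0^2+\E U_1^2$. By \eqref{eq:eta},
$\E\|M\|_F^2\le2\sum_A\E\psi_A^2\le2V$. Hence
$\E U_1^2\le3n\E\|M\|_F^2\le6nV$. The Jacobian of $\Phi$ is $\nabla\Phi=M+H$,
where $H:=\sum_A(AZ_0)(A^\top\eta)^\top$ has entries
\[
H_{jl}=u_{jl}^2\eta_jZ_{0l}\quad(j\ne l),\qquad
H_{jj}=-\sum_{l\ne j}u_{jl}u_{lj}\eta_lZ_{0l}.
\]
Thus $\E\|H\|_F^2\le2V$ and $\E\|\nabla\Phi\|_F^2\le8V$. Integration by parts, the
Gaussian Poincar\'e inequality and \eqref{eq:eta} now give
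\[
\E U_0^2=\E\|\Phi\|^2+\E\tr\{(\nabla\Phi)^2\}
\le\|\E\Phi\|^2+2\E\|\nabla\Phi\|_F^2\le(n+16)V .
\]
As $n\ge8$, we have $\E U^2\le9nV$. Apply the Cauchy--Schwarz inequality to
\eqref{eq:cov}.
\end{proof}

We record an identity for procedures of the form
$\bar y+\hat\beta^\top(x_0-\bar x)$, where $\hat\beta$ depends only on the centered
data. When $\sigma=1$, the prediction error is
$\bar\zeta+(\hat\beta-\beta)^\top(X_0-\bar X)$. The variables $\bar\zeta$,
$\bar X$, $X_0$ and $\hat\beta$ are independent, so
\begin{equation}\label{eq:linrisk}
R(T,P)=1/n+(1+1/n)\E\|\hat\beta-\beta\|_\Sigma^2 .
\end{equation}
We also use the fact that centered cross-products of $n$ Gaussian observations are
distributed as uncentered cross-products of $n-1$ observations with mean zero.

\begin{lemma}\label{lem:bias}
Let $\Lambda:=\sum_{l>2n}\lambda_l$. If $T\in\T_s$, then
$R(T,P)\ge\sum_j\theta_j^2\{\Lambda/(\Lambda+2n\lambda_j)\}^2$.
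\end{lemma}

\begin{proof}
Assume that $p>2n$. We have $\E\hat\beta=F\beta$, where $F:=\E[\varphi(S)S^+S]$.
Changing the sign of a feature preserves the law of $S$, so $F$ is diagonal. By
\eqref{eq:linrisk} and Jensen's inequality,
$R(T,P)\ge\sum_j\theta_j^2(1-F_{jj})^2$.

Write $S$ as the Gram matrix of $\lambda_l^{1/2}g_l$, $l=1,\dots,p$, where the
$g_l$ are independent $N(0,I_{n-1})$ vectors. Let
$W:=\sum_{l\ne j}\lambda_lg_lg_l^\top$. Since $\varphi\le1$, the Sherman--Morrison
formula and Jensen's inequality give
\[
1-F_{jj}\ge1-\E(S^+S)_{jj}=\E\frac1{1+\lambda_jg_j^\top W^{-1}g_j}
\ge\frac1{1+\lambda_j\E\tr W^{-1}} .
\]
Group the indices other than $j$ into consecutive blocks of size $2n$. This shows
that $W\succeq\sum_{i\ge1}\lambda_{2ni+1}W_i$, where the sum is over $2ni+1\le p$
and each $W_i$ is standard Wishart with $2n$ degrees of freedom. We have
$\E\tr W_i^{-1}=(n-1)/n$ and $\sum_i\lambda_{2ni+1}\ge\Lambda/(2n)$. The trace of
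the inverse is convex, so $\E\tr W^{-1}\le2n/\Lambda$.
\end{proof}

The last lemma is a standard consequence of ridge leverage sampling.

\begin{lemma}\label{lem:cols}
Let $K=\sum_jh_j\otimes h_j$ act on an $N$-dimensional Euclidean space, with
eigenvalues $\hat\lambda_i$. Let $\lambda>0$ and
$\nu:=\sum_i\hat\lambda_i/(\hat\lambda_i+\lambda)$. There is a set $J$ with
$|J|\le16\nu\log(4N)$ such that the projection $Q$ onto $\{h_j:j\in J\}^\perp$
satisfies $\|QKQ\|_F^2\le\sum_i\min(\lambda,\hat\lambda_i)^2$.
\end{lemma}

\begin{proof}
Let $\tilde h_j:=(K+\lambda)^{-1/2}h_j$ and $c:=8\log(4N)$. Include each $j$ in
$J$ independently with probability $p_j:=\min(1,c\|\tilde h_j\|^2)$, so that
$\E|J|\le c\nu$. The operator
\[
\lambda(K+\lambda)^{-1}+\sum_{j\in J}p_j^{-1}\tilde h_j\otimes\tilde h_j
\]
has mean $I$. After its deterministic terms are split into small pieces, it is a
sum of independent positive semidefinite operators of norm at most $1/c$. By the
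matrix Chernoff inequality \citep{Tropp}, such a sum has an eigenvalue below $1/2$
with probability at most $Ne^{-c/8}=1/4$. By Markov's inequality, there is thus a
$J$ with $|J|\le2c\nu$ for which all eigenvalues are at least $1/2$.

Evaluating the quadratic form at $(K+\lambda)^{1/2}v$, where $Qv=v$, gives
$\ip v{Kv}\le\lambda\|v\|^2$. So the eigenvalues of $QKQ$ are at most $\lambda$. By
interlacing, they are also at most the corresponding eigenvalues of $K$.
\end{proof}

\subsection{Proofs of the Theorems}
\subsubsection{Proof of Theorem~\ref{thm:lower}}
Since $c_j=(1+k_j)/n$, we have $\min(1,c_j)\le1/n+2k_j/(n+k_j)$. By
Lemma~\ref{lem:rot},
\begin{equation}\label{eq:cj}
\sum_j\theta_j^2\min(1,c_j)\lesssim R(T,P)+1/n.
\end{equation}
The Cauchy--Schwarz inequality gives $a_j^2\le(p/n)c_j$. Hence
$\kappa_j\le\gamma c_j$, which proves the first claim. Applying it only to the
first $2n$ terms of $a_j$ gives $a_j\le\sqrt{2c_j}+\Lambda/(n\lambda_j)$. Hence
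\[
\min(1,\kappa_j)\lesssim\min(1,c_j)+\{\Lambda/(\Lambda+2n\lambda_j)\}^2 ,
\]
and the claim for $\T_s$ follows from \eqref{eq:cj} and Lemma~\ref{lem:bias}. \qed

\subsubsection{Proof of Theorem~\ref{thm:entropy}}
We assign to each element a short code, and show that elements with the same code
are close. By scaling, we may assume that $B=1$, $\rho\le1$, and each $z_j$ is a
unit vector. Then $|d_j|\le1$. Fix a representation $(b,d)$ of each element, and
round all $b_j$ and $d_j$ toward zero to multiples of $\rho/(8p)$. This preserves
the constraints and moves the element by at most $\rho/4$. It therefore suffices to
partition the rounded elements into sets of diameter $\rho/2$.

Let $f=\sum_jb_jd_jz_j$ be a rounded element, and let
$K:=\sum_jd_j^2z_j\otimes z_j$. Let $Z$ equal $(d_j/b_j)z_j$ with probability
$b_j^2$, and zero with the remaining probability. Then $\E Z=f$ and
$\E[Z\otimes Z]\preceq K$. Moreover, $Z$ takes values in an alphabet of size at
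most $(Cp/\rho)^3$ that does not depend on $f$.

Draw $m_0$ groups of $s:=\lceil1024/\rho^4\rceil$ independent copies of $Z$, where
$m_0$ is the least odd integer above $8\log p$. Let $\hat f_j$ be the median of the
$m_0$ group means of $\ip{z_j}Z$. By Chebyshev's inequality, each group mean is
within $2\{\ip{z_j}{Kz_j}/s\}^{1/2}$ of $\ip{z_j}f$ with probability at least
$3/4$. By Hoeffding's inequality, the median fails to be this close with
probability at most $e^{-m_0/8}<1/p$. Hence some realization of the sample
satisfies
\begin{equation}\label{eq:mom}
|\hat f_j-\ip{z_j}f|\le2\{\ip{z_j}{Kz_j}/s\}^{1/2}\qquad\text{for all }j .
\end{equation}
Take this realization as the code of $f$. The logarithm of the number of possible
codes is at most $3m_0s\log(Cp/\rho)$, which has the stated order.

Suppose that $f$ and $f'$, with operators $K$ and $K'$, have the same code. Their
medians then agree. With $e:=f-f'$, \eqref{eq:mom} gives
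$\ip{z_j}e^2\le8\ip{z_j}{(K+K')z_j}/s$. Therefore
\[
\ip fe^2\le\sum_jd_j^2\ip{z_j}e^2\le\frac8s\tr\{K(K+K')\}\le\frac{16}s ,
\]
where the last step uses $\|K\|_F,\|K'\|_F\le1$. The same bound holds for $f'$.
Thus $\|e\|^2=\ip fe-\ip{f'}e\le8/\sqrt s\le\rho^2/4$. \qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Permuting the features does not change $\cE:=\cE(P)$. By Jensen's inequality, it
therefore suffices to bound the risk of $T^\circ$. We may take $m=0$, $\alpha=0$
and $\sigma=1$. Let $\delta:=L^2\cE^{1/3}$, and note that $\delta\ge\cE\ge1/n$.

\paragraph{Step 1: an oracle inequality.}
Give the new feature vector the index $N$ and an unobserved outcome. Let
$g_i:=(\beta^\top X_i-\bar y_0)/s_0$ for $i\le N$. The pilot event
$\cA:=\{|\bar y_0|\le1,\ 1/2\le s_0^2\le4\}$ fails with probability
$\lesssim e^{-cn}$ for a universal $c>0$, since $1\le\var Y\le2$. Because
$|T^\circ|\le|\bar y_0|+s_0b_n$, its complement contributes $\lesssim1/n$ to the
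risk.

Condition on a pilot sample in $\cA$, and let $\hat y_t:=\sum_vw_t(v)[v_t]$.
Swapping observations $t$ and $N$ swaps those coordinates of every dictionary
element and preserves its weight $w_t$. By exchangeability and Jensen's inequality,
the conditional risk is at most $4\E\|\hat y-g\|^2$.

For $|y|\le b_n$, the function $x\mapsto\exp\{-(x-y)^2/(8b_n^2)\}$ is concave on
$[-b_n,b_n]$. Telescoping the normalizing constants of the $w_t$ therefore gives,
for every $v$,
\[
\|\hat y-[\tilde y]\|^2\le\|[v]-[\tilde y]\|^2+\frac{8b_n^2}N\log\frac1{\pi(v)} ;
\]
see \citet[Section 3.3]{CBL}. Given the features, $\hat y_t$ is independent of
$\tilde y_t$. After taking conditional expectations, we may thus replace
$[\tilde y]$ on both sides by its conditional mean $\tilde g$. We have
$\|[v]-\tilde g\|\le\|v-\tilde g\|$. Also $\E\|\tilde g-g\|^2\lesssim1/n$, because
$\tilde y_t$ is normal with mean at most $\sqrt2$ in absolute value and variance at
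most $4$. Altogether,
\begin{equation}\label{eq:oracle}
R(T^\circ,P)\lesssim\frac1n+
\E\Big[1_\cA\min_v\Big\{\|v-g\|^2+\frac Ln\log\frac1{\pi(v)}\Big\}\Big].
\end{equation}
The choice $v=0$ gives $R(T^\circ,P)\lesssim\|\theta\|^2+L/n$. We may therefore
assume that $\delta<\|\theta\|^2\le1$.

\paragraph{Step 2: truncating the signal.}
The sequence $\kappa_j$ is nondecreasing, whereas
\[
\lambda_j^2\kappa_j=\frac1n\sum_l\min(\lambda_j,\lambda_l)^2
+\Big\{\frac1n\sum_l\min(\lambda_j,\lambda_l)\Big\}^2
\]
is nonincreasing. Let $k$ be the number of indices with $\kappa_j\le\cE/\delta$.
Since $\cE/\delta\le1$, the definition of $\cE$ gives
$\sum_{j>k}\theta_j^2\le\delta$. In particular, $k\ge1$. Let $\lambda:=\lambda_k$,
and let $\beta^\circ$ be the projection of $\beta$ onto the span of
$v_1,\dots,v_k$. Then
\begin{equation}\label{eq:norm}
\|\beta^\circ\|^2\lambda\sqrt{\kappa_k}
=\sum_{j\le k}\frac{\theta_j^2}{\lambda_j}\lambda_k\sqrt{\kappa_k}
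\le\sum_{j\le k}\theta_j^2\sqrt{\kappa_j}\le\sqrt{\cE}.
\end{equation}
Let $h_1,\dots,h_p\in\R^N$ be the centered columns in the \emph{raw} units. Each
$h_j$ is a multiple of $z_j$. Let $f:=s_0^{-1}\sum_j\beta_j^\circ h_j$. With
$\bar X$ the mean of the $N$ rows,
$s_0(g_i-f_i)=(\beta-\beta^\circ)^\top X_i+\beta^{\circ\top}\bar X-\bar y_0$. Hence
$\E[1_\cA\|g-f\|^2]\lesssim\delta$.

\paragraph{Step 3: locating the truncated signal.}
The operator $K:=\sum_jh_j\otimes h_j$ has the same nonzero eigenvalues
$\hat\lambda_i$ as the sample covariance matrix of the $N$ rows. Apply
Lemma~\ref{lem:cols} to $K$ and $\lambda$. On $\cA$, we obtain a set $J$ such that
\[
|J|\lesssim L\nu,\qquad Q_Jf\in\cH_J(B_0),\qquad\text{where }
B_0^2:=4\|\beta^\circ\|^4\sum_i\min(\lambda,\hat\lambda_i)^2 .
\]
Let $\tilde\Sigma$ be the uncentered sample covariance of the projections of the
rows onto $v_{k+1},\dots,v_p$. By interlacing, $\hat\lambda_{k+i}$ is at most the
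$i$th eigenvalue of $\tilde\Sigma$. Consequently,
\begin{align*}
\E\nu&\le k+\E\tr\tilde\Sigma/\lambda=na_k\le n\sqrt{\cE/\delta},\\
\E\sum_i\min(\lambda,\hat\lambda_i)^2&\le k\lambda^2+\E\|\tilde\Sigma\|_F^2
=k\lambda^2+\frac{N+1}N\sum_{l>k}\lambda_l^2+\frac1N\Big(\sum_{l>k}\lambda_l\Big)^2
\le2n\lambda^2\kappa_k .
\end{align*}
Together with \eqref{eq:norm}, the second bound gives $\E B_0^2\le8n\cE$.

\paragraph{Step 4: conclusion.}
By Markov's inequality, the part of $\cA$ on which $\|f\|>n$ or $B_0>n^2$ has
probability $\lesssim n^{-2}$. There we use $v=0$. Since
$\E[1_\cA\|g\|^4]\lesssim1$, this contributes $\lesssim L/n$ to \eqref{eq:oracle}.

On the rest of $\cA$, let $\rho^2$ be the power of two in $[\delta,2\delta)$, and
let $B$ be the least power of two that is at least $\max(B_0,\rho^2)$.
Approximating $Q_Jf$ and $f-Q_Jf$ separately gives a $v\in\mathcal V_{J,B,\rho}$
with $\|v-f\|^2\le4\delta$. The points of each net are more than $\rho$ apart. So
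Theorem~\ref{thm:entropy} and the volume bound $(1+2n/\rho)^{|J|}$ give
\[
\log\{1/\pi(v)\}\lesssim L|J|+L^2(1+B_0^2/\delta^2).
\]
Substituting into \eqref{eq:oracle},
\[
R(T^\circ,P)\lesssim\delta+L^3\sqrt{\cE/\delta}+L^3/n+L^3\cE/\delta^2 .
\]
Since $1/n\le\cE=\delta^3/L^6$ and $\delta\le1$, each term is at most $\delta$. \qed

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gamma}}
Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}.
For the corollary, take any $T$ with finite $\Gamma$-maximal Bayes risk. Let
$\bar T$ be its average over the orthogonal group, set to zero where the average
does not exist. Then $\bar T$ is invariant to the maps $x\mapsto Ox$. By Jensen's
inequality and the preservation of $\Gamma$, each $\Pi\in\Gamma$ satisfies
$r(\bar T,\Pi)\le\sup_{\Pi'\in\Gamma}r(T,\Pi')$. Apply Theorems~\ref{thm:lower}
and~\ref{thm:upper} with $\bar T$, integrate against $\Pi$, and use the concavity
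of the cube root. \qed

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
Let $\tau^2:=s^2/(4n)$ and $U_j:=G+\tau\xi_j$ for $j\le s$, where $G$ and the
$\xi_j$ are independent standard normal. For $\omega\in\{-1,1\}^{s/2}$, let
$(d_{2k-1},d_{2k})$ equal $(1,2)$ if $\omega_k=1$ and $(2,1)$ otherwise. Under
$P_\omega$, the first $s$ features are $d_jU_j$. The others are independent
$N(0,\tau^2/p)$ variables.

The covariance of the first $s$ features is $dd^\top+\tau^2\diag(d_j^2)$, and
$\|d\|^2=5s/2$. Hence
\[
5s/2\le\lambda_1\le7s/2,\qquad\lambda_2\le s^2/n\le s,\qquad
\tr\Sigma/\lambda_1\lesssim1+s^2/n .
\]
Take $\alpha=0$ and $\sigma=1$, and let $\beta$ be a leading eigenvector of
$\Sigma$. Thus $\beta_j\propto d_j/(\lambda_1-\tau^2d_j^2)$ for $j\le s$. The
coefficient of $U_j$ in the regression function is some $t_1$ if $d_j=1$ and some
$t_2$ if $d_j=2$, where $t_2/t_1\ge4$. Normalize $\beta$ so that $t_1+t_2=1/s$.
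Then $\beta^\top\Sigma\beta\le1/4+\tau^2/(2s)\le1$, and so $P_\omega\in\cP$.

\paragraph{Lower bound.}
The regression function is $\bar\mu+\sum_k\omega_k\phi_k$, where $\bar\mu$ does not
depend on $\omega$ and $\phi_k:=(t_2-t_1)(U_{2k}-U_{2k-1})/2$. The $\phi_k$ are
orthogonal. Since $3/(5s)\le t_2-t_1\le1/s$, they satisfy
$9/(200n)\le\E\phi_k^2\le1/(8n)$.

A procedure $T\in\T_e$ makes the same prediction if it is given $U_j$ in place of
$d_jU_j$. For these rescaled data, the law of the features does not depend on
$\omega$. The laws of the data at two neighboring values of $\omega$ then have
Kullback--Leibler divergence $2n\E\phi_k^2\le1/4$, and hence total variation
distance at most $1/2$.

We now use Assouad's argument. Estimate $\omega_k$ by the sign of the inner product
of the prediction function with $\phi_k$. For uniform $\omega$, this estimate is
wrong with probability at least $1/4$, and each error adds at least $\E\phi_k^2$ to
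the loss. Here we used that $\bar\mu$ is orthogonal to every $\phi_k$. The average
risk is therefore $\gtrsim s/n$. The $P_\omega$ differ only by permutations of the
features, so $T$ has the same risk at all of them.

\paragraph{Upper bound.}
Let $\hat v$ be the leading unit eigenvector of $\hat\Sigma:=S/(n-1)$, and let
$\vartheta$ be its angle with $v_1$. The Davis--Kahan theorem gives
$\sin\vartheta\le2\|\hat\Sigma-\Sigma\|_{\rm op}/(\lambda_1-\lambda_2)$
\citep{YWS}. For fixed $q$, \citet{KL} show that
$(\E\|\hat\Sigma-\Sigma\|_{\rm op}^q)^{1/q}\lesssim\lambda_1\max(\sqrt\varrho,\varrho)$,
where $\varrho:=\tr\Sigma/\{(n-1)\lambda_1\}$. Hence
\[
\E\sin^q\vartheta\lesssim\{1/n+(s/n)^2\}^{q/2},\qquad q=2,4 .
\]
Given the features, the PCR estimate has mean $\hat v\hat v^\top\beta$. Since
$\lambda_1\|\beta\|^2\le1$,
\[
\|\beta-\hat v\hat v^\top\beta\|_\Sigma^2\le\sin^4\vartheta
+(\lambda_2/\lambda_1)\sin^2\vartheta ,
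\]
which has expectation $\lesssim1/n+(s/n)^3$. The conditional variance contributes
$\hat v^\top\Sigma\hat v/(\hat v^\top S\hat v)\le\lambda_1/(v_1^\top Sv_1)$, which
has expectation $1/(n-3)$. Now apply \eqref{eq:linrisk}. \qed

\subsubsection{Proof of Theorem~\ref{thm:dim}}
Let $\tau^2:=8n$, $s:=\lceil128n/\varepsilon\rceil$ and
$M:=1+\lceil100s/n\rceil$. Choose $C$ so that $p\ge sM$. Under $P$, there are $s$
signal features $G+\tau\xi_j$, and the other features are independent $N(0,1/p)$
variables. The outcome is $G/2$ plus independent standard normal noise. Then
$\mu_P(X)=\E[G\mid X]/2$, so $\beta$ is a leading eigenvector of $\Sigma$, with
$\lambda_1=s+\tau^2$. Moreover, $\var(G/2\mid X)\le\tau^2/(4s)\le1/64$ and
$1\le\sigma^2\le2$. Thus $P\in\cP$.

\paragraph{Upper bound.}
The estimate $\hat\beta:=\bm X_c^\top\bm Y/\{(n-1)\lambda_1\}$ is unbiased, and
$\bar y+\hat\beta^\top(x_0-\bar x)$ defines a member of $\T_o$. Its risk is
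$\lesssim\varepsilon$ by \eqref{eq:linrisk}, rescaled by $\sigma$, because
\[
\E\|\hat\beta-\beta\|_\Sigma^2\le\frac{\E[Y^2X^\top\Sigma X]}{(n-1)\lambda_1^2}
\lesssim\frac{\tr\Sigma^2}{n\lambda_1^2}\lesssim\frac{1+\tau^4/s}n\lesssim\varepsilon .
\]

\paragraph{Lower bound.}
Let $T\in\T_e$. We make two changes that do not affect its risk. First, we give the
noise features variance $\tau^2$. Second, we form $s$ blocks of $M$ features, and
place one signal feature at an independent uniform position in each block. Let
$\mathbb P$ be the resulting joint law of the data, $X_0$, and the latent values
$G_0,\dots,G_n$. Let $\mathbb Q$ be the same law, except that $X_0$ is
$N(0,\tau^2I)$ and independent of everything else.

Condition on the latent values and the training data. Under $\mathbb P$, the blocks
of $X_0$ are independent. Each has a law of the form
$\sum_{j=1}^Mw_jN(G_0e_j,\tau^2I)$, where $w$ is the posterior of the signal
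position and does not depend on $G_0$. The $\chi^2$ divergence of this law from
$N(0,\tau^2I)$ is $(e^{G_0^2/\tau^2}-1)\sum_jw_j^2$, and the first factor has mean
at most $1/(4n)$.

The mean of $\sum_jw_j^2$ equals the mean posterior weight of the true position,
which we may take to be the first. Let $\ell_j$ be the likelihood ratio of signal
to noise for training column $j$, and let $a:=\sum_{i=1}^nG_i^2/\tau^2$. Given the
latent values, the $\ell_j$ are independent, and $\E\ell_1=\E\ell_j^{-1}=e^a$ for
$j\ge2$. By convexity,
\[
w_1\le\frac{\ell_1}{\sum_{j\ge2}\ell_j}\le\frac{\ell_1}{(M-1)^2}\sum_{j\ge2}\ell_j^{-1},
\qquad\text{so}\qquad\E w_1\le\frac{\E e^{2a}}{M-1}\le\frac2{M-1}.
\]
Summing over blocks, the Kullback--Leibler divergence of $\mathbb P$ from
$\mathbb Q$ is at most $s/\{2n(M-1)\}\le1/200$. By Pinsker's inequality, their
total variation distance is at most $1/20$.

Under $\mathbb Q$, the prediction is independent of $G_0$, so it is within $1/4$ of
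$G_0/2$ with probability at most $0.4$. It follows that
$\E_{\mathbb P}(T-G_0/2)^2\ge1/32$. The left-hand side equals
$\sigma^2R(T,P)+\var(G/2\mid X)$. Hence $R(T,P)\ge1/128$. \qed

\section{Extensions and Discussion}\label{sec:disc}
The two kinds of invariance have very different worst-case costs. Take $p=n$,
$\Sigma=I$, $\sigma=1$ and $\beta=e_1$. By Lemma~\ref{lem:rot}, every
rotation-invariant procedure has risk bounded away from zero. Yet
$R(T^\star,P)\to0$, as Theorem~\ref{thm:upper} shows once the irrelevant features
are scaled down. In the other direction, when $p=O(n)$, a polynomial rate for any
rotation-invariant procedure implies a polynomial rate for $T^\star$. This supports
the class $\T_e$ even when Condition P2 is in doubt. However, by
Theorem~\ref{thm:sharp}, two thirds of the exponent can be lost, and no amount of
meta-training within $\T_e$ can recover it.

Three questions remain open. The first is the exact dependence on the dimension in
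the comparison with $\T_o$. Up to logarithms, Theorem~\ref{thm:main} is informative
for $p\ll n/\varepsilon$, and Theorem~\ref{thm:dim} excludes any guarantee for
$p\gg n/\varepsilon^2$. We have not located the transition, nor optimized the
factor $L^2$.

The second is whether a guarantee of this kind can be attained in polynomial time.
The units can mark the support of a sparse $\beta$. Such a guarantee would
therefore cover sparse regression under an arbitrary Gaussian covariance, for which
a computational barrier is suspected \citep{Kelner}.

The third is whether a similar law holds for non-Gaussian features, or for the
additive models that \citet{LCS} also consider.

\end{document}
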